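# Competing Prediction Algorithms with Hidden Tolerances

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm that sells predictions can record what each user wanted, but rarely how large an error he would have forgiven. In the competition model of Ben-Porat and Tennenholtz this tolerance determines the payoffs, and it appears in every training example. We ask how close to equilibrium $N$ players can get when ordinary labeled examples are plentiful but only $s$ tolerances are observed. Suppose the players share a class of pseudo-dimension $d$, and $0\le s\le Nd$. We show that the smallest $\epsilon$ for which an $\epsilon$-pure Nash equilibrium can be learned in the worst case is $\big(\ln\frac{Nd}{d+s}\pm O(\log\log N)\big)/N$. The upper bound holds for every such class if tolerances come from a finite set of any size, and for linear regression with arbitrary tolerances. The lower bound already holds for linear regression. In particular, a large market can learn an approximate equilibrium without seeing a single tolerance, and the critical number of players is $(1+o(1))\frac1\epsilon\ln\frac1\epsilon$.

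## 1 Introduction

Many online businesses compete by predicting. A website that estimates the value of an apartment keeps a customer if the estimate turns out to be close enough to the selling price. The features of the apartment and its price end up in public records. The meaning of "close enough" does not. It varies between customers, it may depend on both the features and the price, and finding it out requires asking.

Ben-Porat and Tennenholtz [1, 2] model such a market as a game. A user is a triplet $(x,y,t)$ of an instance, a label and a tolerance. Each player picks a predictor, and the user chooses at random among the players whose error is at most $t$. They prove that an approximate pure Nash equilibrium (PNE) can be learned from a sample of triplets. Without the third coordinate, however, the empirical game on which their method runs is not even defined. A lone player is then helpless, since a predictor that satisfies almost everyone under one assignment of tolerances may satisfy almost no one under another. This raises two questions:

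- Can competing players learn an approximate PNE from data that contain no tolerances?
- How much does a small number of observed tolerances help?

We answer both, with the exact leading constant, for $N$ players who share a class of pseudo-dimension $d$. Given polynomially many pairs $(x,y)$ and $s\le Nd$ full triplets, the optimal worst-case error at any constant confidence is

$$\epsilon=\frac{\ln\frac{Nd}{d+s}\pm O(\log\log N)}{N}. \tag{1}$$

Competitors are thus a substitute for tolerance data. With no tolerances, about $\frac1\epsilon\ln\frac1\epsilon$ players are enough, whatever the dimension. Observing $d\epsilon^{-\alpha}$ tolerances, for $0<\alpha<1$, saves an $\alpha$ fraction of these players and no more.

**Related work.** The algorithm of [1, 2] uses $\tilde O(Nd/\epsilon^2)$ full triplets. Later work studies competition between classifiers [3] and large games in which the closest position wins [4]. In those models the label determines how a user chooses. We know of no earlier treatment of unobserved tolerances.

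The closest results are in social choice. A pair $(x,y)$ ranks the predictors by their error, and the tolerance is a hidden approval threshold in this ranking. Ebadian et al. [5] show that rankings of $M$ alternatives suffice for a lottery that approximates proportional fairness within $\Theta(\log M)$. We need a pure profile, and a bound that does not depend on the number of alternatives. Jiang, Munagala and Wang [6] and Charikar et al. [7] construct committees of size $N$ such that only an $O(1/N)$ fraction of the voters prefer any given outsider to every member. Song, Nguyen and Lin [8] obtain the analogous result for a voter's $k$-th favorite member, one $k$ at a time. Our problem involves all $k$ together, and uniting their committees for $k=1,2,4,\dots$ gives an error of order $(\log^2N)/N$.

Two of our tools come from this literature. The case $K=1$ of Lemma 3 is a variant of the lotteries in [5, 7], and Lemma 6 uses the recursion of [6]. Trade-offs between ordinal and cardinal information have been studied for social welfare [9, 10], and Kehne [11] studies proportional committees chosen from sampled ballots.

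**Our contribution.** First, we show that pairs alone suffice to learn one profile that is a $(1+o(1))\frac{\ln N}{N}$-PNE for all tolerances simultaneously. Second, we show how to combine pairs with a few triplets. The main technical step is a multiplicative-weights procedure that solves a fixed-point problem in each round, so that the part of the payoff known from the pairs incurs no regret. Third, we prove a matching lower bound for every $s\le Nd$. Below the window in (1), every learner fails with probability at least $1-1/N$.

## 2 Problem definition

We first fix terminology and list the known results that we use. As usual, classes and selections are assumed to be measurable.

**Game theory.** There are $N$ players with a common strategy space $\mathcal H$ and payoffs $\pi_i:\mathcal H^N\to\mathbb R$. The *gap* of a profile $\mathbf h=(h_1,\dots,h_N)$ is

$$\operatorname{gap}(\mathbf h)=\max_{i}\sup_{h\in\mathcal H}\big(\pi_i(h,\mathbf h_{-i})-\pi_i(\mathbf h)\big).$$

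A profile is an *$\epsilon$-PNE* if its gap is at most $\epsilon$. A *lottery* is a probability distribution on $\mathcal H$.

**Learning theory.** The growth function $\Pi(k)$ of a class is the largest number of its restrictions to $k$ points. The pseudo-dimension of $\mathcal H\subseteq\mathbb R^{\mathcal X}$ is the VC dimension of the sets $\{(x,v):h(x)\ge v\}$, $h\in\mathcal H$.

- **Fact 1** ([1, Lemma 1] and the Sauer–Shelah lemma). If $\mathcal H$ has pseudo-dimension at most $d$, the sets $\{(x,y,t):|h(x)-y|\le t\}$ have VC dimension at most $10d$. Their growth function is at most $(ek)^{10d}$, and at most $(ek/(10d))^{10d}$ for $k\ge10d$.
- **Fact 2** ([12]; see the proof of [1, Lemma 3]). Consider a class of $[0,1]$-valued functions and $m\ge2/\xi^2$ i.i.d. points. The probability that some empirical mean errs by more than $\xi$ is at most $4\Pi(2m)e^{-\xi^2m/8}$.
- **Fact 3** ([13]). Consider a class of sets and $\sigma\ge8/\eta$ i.i.d. points. The probability that the points miss some set of mass greater than $\eta$ is at most $2\Pi(2\sigma)2^{-\eta\sigma/2}$.

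### 2.1 Model

The game is that of [1] with a common strategy space. We change what is observed.

1. A user is $z=(u,t)$, where $u=(x,y)$ is his *pair* and $t\in\mathcal T\subseteq[0,\infty)$ is his tolerance. Users follow an unknown distribution $\mathcal D$, whose marginal on pairs is $\mathcal P$.
2. Strategy $h$ *satisfies* $z$ if $|h(x)-y|\le t$. We write $\mathcal I(z,h)$ for the indicator of this event, and $c(z;W)$ for the number of entries of a list $W$ of strategies that satisfy $z$.
3. The payoffs are $\pi_i(\mathbf h)=\mathbb E_{z\sim\mathcal D}[\mathcal I(z,h_i)/c(z;\mathbf h)]$, with $0/0=0$.
4. A learner receives a multiset $U$ of $m$ pairs drawn from $\mathcal P$ and $s$ triplets drawn from $\mathcal D$, all independent. It outputs a profile, and may use randomness.

We treat two settings. In the **discrete setting**, $\mathcal T$ is a known finite set and $\mathcal H$ is any class of pseudo-dimension at most $d$; we put $\kappa=|\mathcal T|$. In the **linear setting**, $\mathcal T=[0,\infty)$ and $\mathcal H$ consists of the linear functions on $\mathbb R^d$; we put $\kappa=1$. Throughout, $d\ge1$ and

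$$\Lambda=\ln\frac{Nd}{d+s}.$$

Some such restriction is necessary. If $y=0$, $s=0$ and $\mathcal H$ consists of the constants in $(0,1]$, then every profile has gap $1$ once the tolerance is a small enough positive number.

It is convenient to measure a profile by what a newcomer could earn against it. Its *entry value* is

$$\operatorname{ent}(\mathbf h)=\sup_{h\in\mathcal H}\mathbb E_{z\sim\mathcal D}\left[\frac{\mathcal I(z,h)}{1+c(z;\mathbf h)}\right].$$

**Lemma 1.** *Every profile satisfies $\operatorname{ent}(\mathbf h)-\frac1N\le\operatorname{gap}(\mathbf h)\le\operatorname{ent}(\mathbf h)$.*

Proofs are deferred to the appendices.

## 3 Meta algorithm and analysis

The algorithm treats a newcomer's revenue as the sum of two parts, separated by a parameter $R\ge1$.

- The first part comes mainly from users satisfied by fewer than $R$ incumbents. We bound it from the pairs alone, at a cost of about $(\ln R)/N$.
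- In the second part each user pays at most $1/R$. Such small payments can be controlled with about $Nd/R$ triplets, at a cost of $O(1/N)$.

Taking $R\approx Nd/s$ leads to (1). To keep the leading constant, the same players must control both parts. We therefore construct a single lottery and then round it.

### 3.1 Separating ranks from tolerances

Define the *loss* $\ell(u,h)=\min\{t\in\mathcal T:t\ge|h(x)-y|\}$, with $\min\emptyset=\infty$. Then $h$ satisfies $(u,t)$ exactly when $\ell(u,h)\le t$. For a level $\tau\in[0,\infty]$, a list $W$ and a lottery $\nu$, put

$$c(u,\tau;W)=\#\{h'\in W:\ell(u,h')\le\tau\},\qquad q(u,\tau;\nu)=\nu\{h':\ell(u,h')\le\tau\}.$$

Entries are counted with multiplicity, so this extends the notation $c(z;W)$. The *rank* $r(u,h;W)=c(u,\ell(u,h);W)$ counts the entries that are at least as good as $h$. It does not depend on the user's tolerance. Let

$$\varphi(\rho)=\frac1{1+\rho}-\frac1{R+\rho}\qquad(\rho\ge0).$$

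This function takes values in $[0,1]$, is convex and nonincreasing, and has integral $\ln R$. If $h$ satisfies $z$, then $c(z;W)\ge r(u,h;W)$. Hence

$$\frac{\mathcal I(z,h)}{1+c(z;W)}\le\varphi\big(r(u,h;W)\big)+\frac{\mathcal I(z,h)}{R+c(z;W)}. \tag{2}$$

The first term can be estimated from the pairs. We write $\mathbb E_{u\in U}$ for the average over $U$.

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. Fix $R\ge1$, $N\ge3$ and $\delta\in(0,1)$, and let $m\ge C_0N^3d\ln(Nd\kappa/\delta)$. With probability at least $1-\delta/2$, all $h\in\mathcal H$ and $\mathbf h\in\mathcal H^N$ satisfy*

$$\mathbb E_{u\sim\mathcal P}\,\varphi(r(u,h;\mathbf h))\le\mathbb E_{u\in U}\,\varphi(r(u,h;\mathbf h))+\tfrac1N.$$

### 3.2 A lottery that deters entry

We will draw $n\le N$ strategies from a lottery. To leave room for the fluctuations of the draw, fix an integer $T\ge16$ and enlarge $\varphi$ to

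$$g(\rho)=\varphi(\rho)+3\Big(1+\frac\rho T\Big)^{-5/4},\qquad G=\int_0^\infty g(\rho)\,d\rho=\ln R+12T.$$

For a lottery, the two terms of (2) correspond to

$$A_U(h,\nu)=\mathbb E_{u\in U}\,g\big(n\,q(u,\ell(u,h);\nu)\big),\qquad B(h,\nu)=\mathbb E_{z\sim\mathcal D}\left[\frac{\mathcal I(z,h)}{R+n\,q(z;\nu)}\right].$$

Both are convex in $\nu$. The learner knows $A_U$ but not $B$.

A *cell* is a nonempty set consisting of all strategies that satisfy every user in some finite set. In particular, $\mathcal H$ is a cell. The next lemma says that $A_U$ can be kept below $G/n$ on each cell, except to the extent that the weight of that cell increases.

**Lemma 3.** *Let $\mathcal C_1,\dots,\mathcal C_K$ be cells, let $p\in\mathbb R^K$ be a positive probability vector, and let $\lambda>0$. For every nonempty finite $U$ and every $n\ge1$, there are a positive probability vector $w$ and lotteries $\nu^k$ on $\mathcal C_k$ such that $\nu=\sum_kw_k\nu^k$ satisfies*

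$$A_U(h,\nu)\le\frac Gn+\frac1\lambda\ln\frac{w_k}{p_k}\qquad\text{for all }k\text{ and all }h\in\mathcal C_k. \tag{3}$$

*In particular, taking $K=1$, some lottery satisfies $A_U(h,\nu)\le G/n$ for all $h\in\mathcal H$.*

We now use the triplets. Suppose $20d\le s\le Nd$, and set

$$\sigma=\lfloor s/2\rfloor,\qquad\Gamma=10d\ln\frac{10N}\delta,\qquad R=\frac{N\Gamma}\sigma,\qquad\lambda=\frac R4. \tag{4}$$

Let $S_0$ consist of the first $\sigma$ triplets, and let $z_1,\dots,z_\sigma$ be the next ones. Choose $\hat h_1,\dots,\hat h_K$, one for each restriction of $\mathcal I(\cdot,h)$ to $S_0$. Let $\mathcal C_k$ be the cell of strategies that satisfy every user of $S_0$ satisfied by $\hat h_k$.

Start from the uniform vector $p^1$. In round $j=1,\dots,\sigma$, apply Lemma 3 to $p^j$, obtaining $w^j$ and $\nu_j$. Then perform a multiplicative-weights update [14]:

$$\xi^j_k=\frac{R\,\mathcal I(z_j,\hat h_k)}{R+n\,q(z_j;\nu_j)}\in[0,1],\qquad Z_j=\sum_kw^j_ke^{\xi^j_k},\qquad p_k^{j+1}=\frac{w_k^je^{\xi_k^j}}{Z_j}. \tag{5}$$

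**Lemma 4.** *Fix $U$ and $1\le n\le N$. With probability at least $1-3\delta/10$ over the triplets, the lottery $\nu=\frac1\sigma\sum_j\nu_j$ satisfies*

$$A_U(h,\nu)+2B(h,\nu)\le\frac{G+80}n\qquad\text{for all }h\in\mathcal H.$$

### 3.3 From a lottery to a pure profile

Let $W$ be a list of $n$ independent draws from $\nu$. We say that $W$ *serves* the pair $u$ if

$$\varphi\big(c(u,\tau;W)\big)\le g\big(n\,q(u,\tau;\nu)\big)\qquad\text{for all }\tau\in[0,\infty].$$

Put $\theta=50e^{-T/8}$.

**Lemma 5.** *Each pair is served with probability at least $1-\theta/2$. Consequently, with probability at least $1/2$, at most a $\theta$ fraction of a given finite multiset of pairs is unserved.*

The unserved pairs cannot be ignored, because $\theta$ will be far larger than $1/N$ and a newcomer may target exactly those pairs. A small reserve of players takes care of them.

**Lemma 6.** *Suppose $\theta\le1/4$, $n'\ge1$, and $U_1\subseteq U$ has size at most $\theta|U|$. There is a list $W'$ of $n'$ strategies such that*

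$$\frac1{|U|}\sum_{u\in U_1}\varphi\big(r(u,h;W')\big)\le\frac{10G\theta}{n'}\qquad\text{for all }h\in\mathcal H.$$

### 3.4 Learning an $\epsilon$-PNE from few tolerances

Algorithm 1 puts these steps together. For $N<100$ it may return any profile.

> **Algorithm 1: Approximate PNE with hidden tolerances**
>
> **Input:** pairs $U$, $s$ triplets, and $\delta\in(0,1)$. **Output:** a profile.
>
> 1. Set $T=\lceil16\ln\ln N\rceil+48$, $n'=\lceil N/\ln N\rceil$ and $n=N-n'$.
> 2. If $s<20d$, set $R=N$ and take $\nu$ from Lemma 3 with $K=1$ and $\mathcal C_1=\mathcal H$. Otherwise use (4), and take $\nu$ from Lemma 4.
> 3. Draw a list $W$ of $n$ strategies from $\nu$. Redraw it until at most a $\theta$ fraction of $U$ is unserved.
> 4. Apply Lemma 6 to the unserved pairs to obtain $W'$.
> 5. Return the concatenation $\mathbf h=(W,W')$.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds in both settings. Let $N\ge3$, $0\le s\le Nd$ and $m\ge C_0N^3d\ln(Nd\kappa/\delta)$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies*

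$$\operatorname{gap}(\mathbf h)\le\operatorname{ent}(\mathbf h)\le\frac{\Lambda+C\ln\ln(N/\delta)}N.$$

*If $s=0$, then with the same probability*

$$\sup_{h\in\mathcal H}\mathbb E_{u\sim\mathcal P}\left[\frac1{1+r(u,h;\mathbf h)}\right]\le\epsilon_N:=\frac{\ln N+C\ln\ln N}N, \tag{6}$$

*so $\mathbf h$ is an $\epsilon_N$-PNE for all distributions with marginal $\mathcal P$ simultaneously.*

Up to logarithmic factors, the number of pairs equals the number of triplets that [1] uses at this accuracy. The size of $\mathcal T$ affects only the number of pairs.

The case $s=0$ can also be solved efficiently. A *weighted best-response oracle* receives finitely many users with nonnegative weights and returns a strategy that satisfies the largest total weight.

**Proposition 1.** *In the discrete setting with $s=0$, the guarantee of Theorem 1 can be obtained with an expected $\operatorname{poly}(N,m,|\mathcal T|)$ arithmetic operations and calls to a weighted best-response oracle.*

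## 4 Limits of learnability with few tolerances

If tolerances were known, an exact PNE would have entry value at most $1/N$, by Lemma 1. One might hope that the logarithm in Theorem 1 is an artifact of the analysis. The following example shows where it comes from: incumbents must guard every scale of tolerance, and each scale costs the same number of players.

**Example 1.** Let $x$ be uniform on a circle of length $1$, and let $y=0$. For each arc $J$ of positive length there is a strategy that predicts $|J|$ on $J$ and $2$ elsewhere. Narrower strategies are thus more accurate. All users share one unknown tolerance $t\in(0,1]$.

Given incumbent arcs $J_1,\dots,J_N$, let $\mu(t)=\sum_{i:|J_i|\le t}|J_i|$. By Jensen's inequality, a newcomer who picks a random arc of length $t$ earns at least $t/(1+\mu(t))$. If the entry value is at most $\epsilon<1$ for every $t\in(0,1]$, then $\mu(t)\ge t/\epsilon-1$ on this range. Therefore

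$$N=\int_0^\infty\frac{\mu(t)}{t^2}\,dt\ge\int_\epsilon^1\frac{t/\epsilon-1}{t^2}\,dt+\mu(1)\ge\frac1\epsilon\ln\frac1\epsilon.$$

In this example one triplet reveals everything. The next theorem hides many independent parameters instead, and needs only linear regression.

**Theorem 2.** *Let $N\ge3$, $d\ge1$ and $s\ge0$. Let $\mathcal H$ be the linear class on $\mathbb R^d$, and let $\mathcal T=\{0,\dots,N-1\}$. There is a marginal $\mathcal P$ with the following property. For every learner that knows $\mathcal P$ and observes $s$ triplets, there is a distribution $\mathcal D$ with marginal $\mathcal P$ under which, with probability at least $1-1/N$,*

$$\operatorname{gap}(\mathbf h)\ge\frac{\Lambda-2\ln\ln N-10}N.$$

These instances belong to both settings, so Theorems 1 and 2 prove (1). Substituting in the two bounds gives the exchange rate between players and data.

**Corollary 1.** *Fix $\alpha\in[0,1)$, $a>0$ and $\delta\in(0,1)$. Let $s=\lfloor d(\epsilon^{-\alpha}-1)\rfloor$ and $N=\lceil\frac a\epsilon\ln\frac1\epsilon\rceil$, with $\epsilon$ sufficiently small. If $a>1-\alpha$, an $\epsilon$-PNE can be learned with probability at least $1-\delta$ in both settings. If $a<1-\alpha$, no learner guarantees this for linear regression, however many pairs it receives.*

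## 5 Discussion

Guarantee (6) does not depend on users being satisficers. Call a user's choice rule *monotone* if it divides at most one unit among the players, as a function of their errors, subject to two conditions. A player with a weakly smaller error than another gets a weakly larger share, and no player gains by increasing her own error. Satisficing and logit choice are monotone. So is the closest-prediction rule with evenly split ties, under which an exact PNE need not exist [1].

**Corollary 2.** *In the linear setting, a profile satisfying (6) is an $\epsilon_N$-PNE under every assignment of monotone choice rules to the users.*

Our approximation is additive, as in [1]. When $s$ is much smaller than $Nd$, the error exceeds the average payoff, which is at most $1/N$. Theorem 2 shows that this cannot be avoided. The common strategy space also matters, since a player whose rivals can satisfy no one is a monopolist. If there are several classes, each shared by at least $N$ players, Theorem 1 can be applied to each group, because additional incumbents only lower the entry value.

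Two questions remain open. We do not know the true order of the $\log\log N$ term in (1). We also do not know whether Proposition 1 extends to $s>0$, where our result concerns information only.

## A Omitted proofs from Sections 2 and 3

**Proof of Lemma 1.** Suppose player $i$ switches to $h$. She gains nothing on a user satisfied by $h_i$, and she gains $\mathcal I(z,h)/(1+c(z;\mathbf h))$ on any other user. This proves the upper bound. For the lower bound, some player earns at most $1/N$. By switching to $h$, she earns at least as much as a newcomer playing $h$. ∎

**Proof of Lemma 2.** We count the restrictions of the functions $u\mapsto\varphi(r(u,h;\mathbf h))$ to $2m$ pairs.

In the discrete setting, the losses of a strategy on these pairs are determined by its indicators on $2m\kappa$ triplets. By Fact 1 there are at most $(2em\kappa)^{10d(N+1)}$ restrictions.

In the linear setting, $\ell(u,h_i)\le\ell(u,h)$ holds exactly when

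$$\langle h_i-h,x\rangle\big(\langle h_i+h,x\rangle-2y\big)\le0.$$

The ranks are therefore determined by the signs of $4mN$ affine functions of $d(N+1)$ variables. Counting the faces of the corresponding hyperplane arrangement gives at most $(8mN+1)^{d(N+1)}$ restrictions.

In both cases, Fact 2 with $\xi=1/N$ proves the claim for a large enough $C_0$. ∎

**Proof of Lemma 3 in the discrete setting.** We first show that every finitely supported lottery satisfies

$$\mathbb E_{h\sim\nu}A_U(h,\nu)\le G/n. \tag{7}$$

Fix $u$, and let $0=F_0<F_1<\dots<F_J=1$ be the cumulative probabilities of the distinct losses under $\nu$. Since $g$ is nonnegative and nonincreasing, the term for $u$ is

$$\sum_j(F_j-F_{j-1})g(nF_j)\le\int_0^1g(nq)\,dq\le G/n.$$

Averaging over $U$ gives (7).

Now let $Q_k\subseteq\mathcal C_k$ be arbitrary nonempty finite sets. A distribution $\mu$ on their disjoint union induces a lottery $\bar\mu$ and weights $w_k(\mu)=\mu(Q_k)$. Define

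$$\Psi(\mu',\mu)=\mathbb E_{h\sim\bar\mu'}A_U(h,\bar\mu)-\frac1\lambda\operatorname{KL}\big(w(\mu')\,\|\,p\big).$$

This function is continuous, and it is concave in $\mu'$. By Kakutani's theorem, some $\mu$ maximizes $\Psi(\cdot,\mu)$. Put

$$a_k=\max_{h\in Q_k}A_U(h,\bar\mu),\qquad v=\frac1\lambda\ln\sum_kp_ke^{\lambda a_k},\qquad w_k^*=p_ke^{\lambda(a_k-v)}.$$

Among distributions $\mu'$ with weights $w'$, the maximum of $\Psi(\mu',\mu)$ is $v-\frac1\lambda\operatorname{KL}(w'\|w^*)$. Hence $w(\mu)=w^*$ and $v=\Psi(\mu,\mu)$. By (7), $v\le G/n$. Since $a_k=v+\frac1\lambda\ln(w_k^*/p_k)$, inequality (3) holds for all $k$ and all $h\in Q_k$.

In the discrete setting, each cell has finitely many loss vectors on $U$. Let $Q_k$ contain a representative of each. Then (3) holds on all of $\mathcal C_k$. The linear setting is completed in Appendix C. ∎

**Proof of Lemma 4.** We have $10d\le\sigma\le Nd/2$. By Fact 1, the indicators $\mathcal I(\cdot,h)$ have at most $N^{10d}$ restrictions to $2\sigma$ users. In particular, $\ln K\le\Gamma$ and $Ke^{-\Gamma}\le\delta/10$.

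*Step 1 – The representatives.* Apply Fact 3 to the sets $\{z:\mathcal I(z,h)=1,\ \mathcal I(z,h')=0\}$, with $\eta=6\Gamma/\sigma=6R/N$. Except with probability $2N^{20d}2^{-3\Gamma}\le\delta/10$, every such set that misses $S_0$ has mass at most $\eta$. Fix an $S_0$ with this property. Write $\mathbb E_j$ for expectation given $z_1,\dots,z_{j-1}$, so that $\mathbb E_j\xi_k^j=R\,B(\hat h_k,\nu_j)$.

*Step 2 – The normalizers.* Write $\nu_j=\sum_kw_k^j\nu_j^k$. For every $z$,

$$\sum_kw_k^j\,\mathcal I(z,\hat h_k)\le q(z;\nu_j)+\sum_kw_k^j\,\mathbb E_{h'\sim\nu_j^k}\big[\mathcal I(z,\hat h_k)(1-\mathcal I(z,h'))\big].$$

By Step 1 and the definition of $\mathcal C_k$, the last sum has expectation at most $\eta$. Dividing by $R+nq(z;\nu_j)$ and taking expectations gives

$$\sum_kw_k^jB(\hat h_k,\nu_j)\le\frac1n+\frac\eta R\le\frac7n.$$

Since $e^\xi\le1+2\xi$ on $[0,1]$, it follows that $\mathbb E_jZ_j\le e^{14R/n}$. By Markov's inequality for $\prod_jZ_j$, except with probability $e^{-\Gamma}\le\delta/10$,

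$$\sum_j\ln Z_j\le\frac{14R\sigma}n+\Gamma. \tag{8}$$

*Step 3 – The gains.* Since $e^{-\xi}\le1-\xi/2$ on $[0,1]$,

$$\mathbb E_j\exp\Big(\tfrac R2B(\hat h_k,\nu_j)-\xi_k^j\Big)\le1.$$

Apply Markov's inequality to the product over $j$, and take a union bound over $k$. Except with probability $Ke^{-\Gamma}\le\delta/10$,

$$\frac R2\sum_jB(\hat h_k,\nu_j)\le\sum_j\xi_k^j+\Gamma\qquad\text{for all }k. \tag{9}$$

*Step 4 – Telescoping.* By (5),

$$\sum_j\Big(\ln\frac{w_k^j}{p_k^j}+\xi_k^j-\ln Z_j\Big)=\ln\frac{p_k^{\sigma+1}}{p_k^1}\le\ln K\le\Gamma.$$

Given $h$, choose $k$ so that $h$ and $\hat h_k$ satisfy the same users of $S_0$. Then $h\in\mathcal C_k$. Combining the last display with (3), (8) and (9) yields

$$\lambda\sum_j\Big(A_U(h,\nu_j)-\frac Gn\Big)+\frac R2\sum_jB(\hat h_k,\nu_j)\le\frac{14R\sigma}n+3\Gamma.$$

Step 1 also gives $B(h,\nu_j)\le B(\hat h_k,\nu_j)+6/N$. Dividing by $\lambda\sigma=R\sigma/4=N\Gamma/4$, we obtain

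$$\frac1\sigma\sum_j\big(A_U(h,\nu_j)+2B(h,\nu_j)\big)\le\frac{G+56}n+\frac{24}N\le\frac{G+80}n.$$

Convexity in the lottery completes the proof. ∎

**Proof of Lemma 5.** Fix $u$. For each integer $k\in[T,n]$, let $\tau_k$ be the smallest level with $nq(u,\tau_k;\nu)\ge k$. It exists by right continuity. Put $b_k=\frac12T^{1/4}k^{3/4}$, and note that $1\le b_k\le k/2$.

The count $c(u,\tau_k;W)$ stochastically dominates a binomial variable with mean $k$. By the Chernoff bound, it is smaller than $k-b_k$ with probability at most $e^{-b_k^2/(2k)}=e^{-\sqrt{Tk}/8}$. These probabilities sum to at most

$$e^{-T/8}+\int_T^\infty e^{-\sqrt{Tv}/8}\,dv=\Big(17+\frac{128}T\Big)e^{-T/8}\le\frac\theta2.$$

Suppose none of these events occurs. Fix $\tau$, and let $\rho=nq(u,\tau;\nu)$. If $\rho<T$, then $g(\rho)\ge3\cdot2^{-5/4}>1$, and the required inequality holds. Otherwise let $k=\lfloor\rho\rfloor$ and $\rho'=k-b_k$. Since $\tau\ge\tau_k$, we have $c(u,\tau;W)\ge\rho'$. Moreover,

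$$1+\rho'\ge\rho/2,\qquad\rho-\rho'\le2b_k\le T^{1/4}\rho^{3/4}.$$

Using $|\varphi'(v)|\le(1+v)^{-2}$, we get

$$\varphi(c(u,\tau;W))-\varphi(\rho)\le\frac{\rho-\rho'}{(1+\rho')^2}\le\frac{4T^{1/4}}{\rho^{5/4}}\le\Big(\frac T\rho\Big)^{5/4}\le3\Big(1+\frac\rho T\Big)^{-5/4}.$$

Thus $u$ is served. The second assertion follows from Markov's inequality. ∎

**Proof of Lemma 6.** Let $J=\lfloor\log_2n'\rfloor$. For $j=1,\dots,J$, put $n_j=\lfloor n'/2^j\rfloor\ge n'/2^{j+1}$. Apply Lemma 3 with $K=1$ to $U_j$ and $n_j$. By Lemma 5, some list of $n_j$ draws from this lottery leaves an unserved multiset $U_{j+1}\subseteq U_j$ of size at most $\theta|U_j|$. Stop early if no pairs remain. Concatenate the lists, and pad the result arbitrarily to length $n'$.

Adding strategies can only decrease $\varphi(r)$. Since $|U_j|\le\theta^j|U|$, the pairs of $U_j\setminus U_{j+1}$ contribute at most $\theta^jG/n_j\le2G(2\theta)^j/n'$ to the normalized sum in the lemma. These contributions total at most $8G\theta/n'$. The pairs of $U_{J+1}$ contribute at most $\theta^{J+1}\le\theta2^{-J}\le2\theta/n'$. As $G\ge1$, the lemma follows. ∎

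**Proof of Theorem 1.** For $N<100$, both bounds exceed $1$ when $C$ is large. Let $N\ge100$. The parameters of the algorithm satisfy

$$\theta\le\frac1{8\ln^2N},\qquad\frac1n\le\frac1N\Big(1+\frac4{\ln N}\Big),\qquad\frac{10G\theta}{n'}\le\frac{2G}{N\ln N}.$$

Bound the served pairs by the definition of serving, with $\tau=\ell(u,h)$, and the other pairs by Lemma 6. On the event of Lemma 2, every $h$ then satisfies

$$\mathbb E_{u\sim\mathcal P}\,\varphi(r(u,h;\mathbf h))\le A_U(h,\nu)+\frac{2G}{N\ln N}+\frac1N. \tag{10}$$

*Case $s<20d$.* Here $A_U(h,\nu)\le G/n$ and $G=\ln N+O(\ln\ln N)$. Since $R=N$, we also have $1/(1+r)\le\varphi(r)+1/N$. Hence (10) gives (6). The left side of (6) bounds the entry value under every distribution with marginal $\mathcal P$. Finally, $\ln N\le\Lambda+\ln21$, so Lemma 1 completes this case.

*Case $s\ge20d$.* From (4) and $\sigma\le Nd/2$ we get $R\ge20\ln(10N/\delta)$. Condition on $U$ and $\nu$. Call a user $z$ *exceptional* if

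$$R+c(z;W)<\tfrac12\big(R+nq(z;\nu)\big).$$

This requires both $nq(z;\nu)>R$ and $c(z;W)<nq(z;\nu)/2$. For a single draw of $W$, the Chernoff bound shows that it has probability at most $e^{-R/8}\le\delta/(10N)$. Line 3 conditions on an event of probability at least $1/2$, which at most doubles this bound. By Markov's inequality, the exceptional users have mass at most $1/N$, except with probability $\delta/5$. When they do, every $h$ satisfies

$$\mathbb E_{z\sim\mathcal D}\left[\frac{\mathcal I(z,h)}{R+c(z;\mathbf h)}\right]\le2B(h,\nu)+\frac1N.$$

Combine this with (2), (10) and Lemma 4. Except with probability $\frac\delta2+\frac{3\delta}{10}+\frac\delta5=\delta$,

$$N\cdot\operatorname{ent}(\mathbf h)\le(G+80)\Big(1+\frac6{\ln N}\Big)+2.$$

Since $\sigma\ge(d+s)/3$, we have $G=\ln R+12T\le\Lambda+O(\ln\ln(N/\delta))$. Together with $\Lambda\le\ln N$ and Lemma 1, this proves the theorem. ∎

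**Proof of Proposition 1.** Whether a pair is served can be checked level by level, and each redrawing loop takes at most two attempts in expectation. It therefore suffices to implement Lemma 3 for $K=1$ with the bound $(G+1)/n$. This changes only the constant $C$.

Represent $h$ by the vector $(\mathcal I((u,t),h))_{u\in U,\,t\in\mathcal T}$, and a lottery by the mean of these vectors. They span a polytope of diameter at most $\sqrt{m|\mathcal T|}$. Let $t^+$ denote the successor of $t$ in $\mathcal T\cup\{\infty\}$. Telescoping gives

$$A_U(h,\nu)=g(n)+\mathbb E_{u\in U}\sum_{t\in\mathcal T}\Big(g(nq(u,t;\nu))-g(nq(u,t^+;\nu))\Big)\,\mathcal I((u,t),h).$$

For fixed $\nu$, this is an affine function of the vector of $h$. Its coefficients are nonnegative and sum to at most $g(0)\le4$.

Let $P$ be the set of nonnegative vectors lying coordinatewise below a point of the polytope. The oracle maximizes any linear function over $P$: replace negative coefficients by zero, call the oracle, and set the corresponding coordinates to zero. The online conditional gradient algorithm [15] is deterministic, makes one such optimization per round, and plays convex combinations of the results. Over $J$ rounds its regret is $O(DLJ^{3/4})$, where $D$ is the diameter and $L$ bounds the norms of the gradients. Here $D\le\sqrt{m|\mathcal T|}$ and $L\le4$.

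Run this algorithm on $P$, starting from the vector of any strategy. In round $j$, the strategies behind its convex combination form a lottery $\nu_j$ whose vector dominates the point played. Give it the reward function $A_U(\cdot,\nu_j)$. By (7) and the nonnegativity of the coefficients, it earns at most $G/n$. Thus every $h$ satisfies

$$A_U\Big(h,\frac1J\sum_j\nu_j\Big)\le\frac1J\sum_jA_U(h,\nu_j)\le\frac Gn+O\Big(\sqrt{m|\mathcal T|}\,J^{-1/4}\Big).$$

Polynomially many rounds make the last term at most $1/n$. ∎

## B Omitted proofs from Sections 4 and 5

**Proof of Theorem 2.** Put

$$\gamma=\frac1{\ln N},\qquad M=\Big\lceil4\Big(1+\frac sd\Big)\ln^2N\Big\rceil,\qquad\beta=\frac NM.$$

Then $\ln\beta\ge\Lambda-2\ln\ln N-\ln5$. Gaps are nonnegative, so we may assume that the claimed bound is positive. It follows that $e^8<\beta\le N$ and $\gamma<1/8$.

*Step 1 – The instances.* Draw $(j,b,k)$ uniformly from $[d]\times[M]\times[N]$. The user is

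$$x=e_j,\qquad y=Nb+k,\qquad t=|k-a_{jb}|,$$

where $e_j$ is the $j$-th unit vector and $a_{jb}\in[N]$ is the hidden *center* of the *block* $(j,b)$. The marginal on pairs does not depend on the centers.

Fix a profile and a coordinate $j$. Let $c_j(y,t)$ count the incumbents whose $j$-th coefficient is within $t$ of $y$, and define

$$V_j(b,a)=\frac1N\sum_{k=1}^N\frac1{1+c_j(Nb+k,|k-a|)}.$$

A newcomer whose $j$-th coefficient is $Nb+a_{jb}$ satisfies the entire block, and earns $V_j(b,a_{jb})/(dM)$ from it. Call $(b,a)$ *exposed* if $V_j(b,a)\ge v:=(\ln\beta-5)/\beta$.

*Step 2 – Many centers are exposed.* Let $E\subseteq[M]\times[N]$ have size at least $(1-\gamma)MN$. For $1\le t<N$, consider the triples $(b,a,k)$ with $(b,a)\in E$, $k\in[N]$ and $|k-a|=t$. Their number $K_t$ satisfies

$$2MN(1-\gamma-t/N)\le K_t\le2MN.$$

Each label $Nb+k$ occurs in at most two of these triples, and each incumbent is within $t$ of at most $2t+1$ integers. So the counts $c_j(Nb+k,t)$ sum to at most $2N(2t+1)$ over the triples. By the Cauchy–Schwarz inequality,

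$$\sum_{(b,a,k)}\frac1{1+c_j(Nb+k,t)}\ge\frac{K_t^2}{K_t+2N(2t+1)}\ge\frac{2MN^2(1-\gamma-t/N)_+^2}{N+\beta(2t+1)}.$$

Sum over $t$, divide by $N|E|\le MN^2$, and use $(1-\xi)_+^2\ge1-2\xi$. This gives

$$\begin{aligned}\frac1{|E|}\sum_{(b,a)\in E}V_j(b,a)&\ge(1-2\gamma)\int_1^N\frac{2\,dt}{N+\beta(2t+1)}-\frac2\beta\\&=\frac{1-2\gamma}\beta\ln\frac{N+\beta(2N+1)}{N+3\beta}-\frac2\beta\\&\ge\frac{(1-2\gamma)\ln(\beta/2)-2}\beta\ \ge\ v.\end{aligned}$$

The last two inequalities use $\beta\le N$. Hence $E$ contains an exposed element. As $E$ was arbitrary, more than $\gamma MN$ elements of $[M]\times[N]$ are exposed. This holds for every profile and every coordinate.

*Step 3 – The learner cannot avoid them.* Choose the centers independently and uniformly. Condition on the learner's data and randomness, which fixes its profile. Call a block *seen* if it contains one of the $s$ triplets. The centers of the unseen blocks remain independent and uniform.

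At most $2s/(\gamma M)\le\gamma d$ coordinates have more than $\gamma M/2$ seen blocks. Consider any other coordinate $j$. By Step 2, the probabilities that $(b,a_{jb})$ is exposed sum, over its unseen blocks, to at least $\gamma M/2\ge2\ln N$. So the probability that none of these centers is exposed is at most $N^{-2}$. By Markov's inequality, this happens for $\gamma d$ or more coordinates with probability at most $(\ln N)/N^2\le1/N$.

Otherwise, at least $(1-2\gamma)d$ coordinates have an exposed center. A linear newcomer chooses her coefficients separately, so

$$\operatorname{ent}(\mathbf h)\ge(1-2\gamma)\frac vM\ge\frac{\ln\beta-7}N.$$

Lemma 1 gives

$$\operatorname{gap}(\mathbf h)\ge\frac{\ln\beta-8}N\ge\frac{\Lambda-2\ln\ln N-10}N.$$

This holds with probability at least $1-1/N$ for random centers, and therefore for some fixed choice of centers. ∎

**Proof of Corollary 2.** Let player $i$ switch to $h$, and fix a user. If her error does not decrease, she gains nothing. If it decreases, then $r(u,h;\mathbf h)$ other players have an error no larger than her new one. Each of them gets at least her share, so her share is at most $1/(1+r(u,h;\mathbf h))$. Taking expectations and applying (6) completes the proof. ∎

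## C The lottery for the linear strategy space

Here a cell may have infinitely many loss vectors on $U$, and ranks are discontinuous at ties. We reduce to the finite case by compactness.

**Proof of Lemma 3 in the linear setting.** Each cell $\mathcal C_k$ is a nonempty polyhedron in $\mathbb R^d$. The set

$$P_k=\{v\in\mathbb R^U:\text{ some }h\in\mathcal C_k\text{ has }\ell(u,h)\le v_u\text{ for all }u\in U\}$$

is a projection of a polyhedron, and hence a polyhedron. It lies in the nonnegative orthant, and so does its recession cone. By the Minkowski–Weyl theorem, there are finitely many points of $P_k$ such that every point of $P_k$ is coordinatewise at least some convex combination of them. Choose a witnessing strategy for each of these points, and let $Q_k\subseteq\mathcal C_k$ be the convex hull of the witnesses.

The set $Q_k$ is compact. Since losses are convex, every $h\in\mathcal C_k$ has some $h'\in Q_k$ with $\ell(u,h')\le\ell(u,h)$ for all $u\in U$. Then $A_U(h,\nu)\le A_U(h',\nu)$ for every $\nu$. It therefore suffices to prove (3) on the sets $Q_k$.

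The Borel probability measures $\mu$ on the disjoint union of the $Q_k$ form a weakly compact space. For $h\in Q_k$, inequality (3) reads

$$p_k\exp\big(\lambda(A_U(h,\bar\mu)-G/n)\big)\le\mu(Q_k).$$

The right side is continuous in $\mu$, since $Q_k$ is both open and closed in the disjoint union. Each $q(u,\ell(u,h);\bar\mu)$ is the measure of a closed set, and so it is upper semicontinuous in $\mu$. As $g$ is continuous and nonincreasing, the left side is lower semicontinuous. Each constraint thus defines a closed set of measures.

The argument in Appendix A applies to arbitrary nonempty finite subsets of the cells. It shows that any finitely many of these constraints can be met together. By compactness, some $\mu$ meets all of them, and the constraints force its weights $\mu(Q_k)$ to be positive. ∎
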